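# The Approximability of Single-Entry Workflow Scheduling on Complex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a workflow of $n$ dependent jobs can be scheduled when the delay between two processors is their distance in an arbitrary network. Links are free of congestion and the workflow has a single entry job. For arbitrary processor-dependent running times, a randomised algorithm comes within a factor $O(n^{\varepsilon})$ of the optimal makespan in polynomial time, for any fixed $\varepsilon>0$, and within $2^{O(\sqrt{\log n\log\log n})}$ in quasi-polynomial time. This is nearly optimal. Unless NP has randomised quasi-polynomial algorithms, a factor $2^{c\sqrt{\log n}}$ cannot be attained in quasi-polynomial time, for some $c>0$, even for unit jobs on identical processors at the leaves of a tree. The barrier disappears for unit jobs on networks with uniform volume growth, such as meshes of fixed dimension and vertex-transitive graphs. There an explicit formula, which depends on the network only through its distance distribution, gives the optimal makespan within a factor $O(\log^5 n)$.

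**Keywords:** complex networks, distributed computing, communication delays, approximation algorithms

## I. Introduction

Prieto-Castrillo, Astillero and Botón-Fernández [1] asked how the topology of a network governs the performance of a computation distributed over it. They expressed the expected makespan in terms of the distance distribution of the network. Their workflows were parallel chains of equal jobs, allocated at random to identical processors of unlimited capacity. The general question concerns arbitrary dependencies, finite and unequal processors, and the best possible allocation. How accurately can that optimum be predicted, and how closely can it be attained?

Models for this question differ in what a communication delay may depend on. It may be zero, or a single constant. It may depend on the jobs that communicate. In a network it depends on the two processors and obeys the triangle inequality. We study this last case, known as *metric delays*.

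In 1966 Graham [2] showed that, on identical processors without delays, the average load and the longest chain determine the optimum within a factor two. Hwang *et al.* [3], and later Su *et al.* [4], allowed processor-dependent delays. However, their bounds include the communication cost of a whole chain, which can far exceed the optimum.

For a single constant delay, Papadimitriou and Yannakakis [5] and Lepère and Rapine [6] gave approximation algorithms that duplicate jobs. In 2020 Davies *et al.* [7] and Maiti *et al.* [8] obtained polylogarithmic ratios without duplication. In all these works the network is a complete graph. For grids, tori, chains and rings, ratios below $4/3$ were shown to be NP-hard to attain [9, 10]. Stronger lower bounds are known when delays depend on the jobs [11, 12].

The closest earlier work is that of Rajaraman, Stalfa and Yang [13]. They obtained polylogarithmic guarantees when a delay is the sum of a sender's term and a receiver's term, in general with an additive error proportional to the largest delay. They described the case of metric delays as wide open.

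This paper settles that case for workflows with a single entry job, up to a factor $\sqrt{\log\log n}$ in the exponent. Assuming that NP has no randomised quasi-polynomial algorithms, the best ratio attainable in randomised quasi-polynomial time is

$$2^{(\log n)^{1/2+o(1)}}.$$

The upper bound (Theorem 1) holds for every network and arbitrary processing times. The lower bound (Theorem 2) holds for unit jobs on a tree. For unit jobs on networks with uniform volume growth we obtain an expression of the kind sought in [1], valid for every single-entry workflow up to a polylogarithmic factor (Theorem 3).

Section II describes the networks. Section III gives the scheduling model and the probabilistic tools. The theorems are stated and proved in Sec. IV, and their scope is discussed in Sec. V. Three auxiliary lemmas are proved in the appendices.

## II. Network geometry of a computing infrastructure

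An infrastructure is a set $P$ of $m$ processors with a nonnegative integer distance $d$. The distance is symmetric, vanishes on the diagonal and satisfies the triangle inequality. Distinct processors may be at distance zero. The diameter is denoted by $D$.

This covers the three architectures of [1]. In a peer-to-peer system, $d$ is the latency of a shortest path. Suppose instead that each processor $p$ communicates through a fixed broker $\beta(p)$. The latency of the route $p\to\beta(p)\to\beta(q)\to q$, for $p\ne q$, is again a distance, whether there is one broker or several.

Let $V^+(r)$ and $V^-(r)$ be the largest and smallest numbers of processors in a closed ball of radius $r$ centred at a processor. Let $f_d(r)$ be the probability that two independent uniform processors are within distance $r$. Then $mf_d(r)$ is the mean size of a ball, so

$$V^-(r)\le mf_d(r)\le V^+(r).$$

For a positive integer $\kappa$, call the network *$\kappa$-homogeneous* if

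$$V^+(r)\le\kappa V^-(\kappa r)\qquad\text{for all integers } r\ge1. \tag{2.1}$$

With one processor per node and equal link latencies, vertex-transitive graphs have $\kappa=1$ and cubic meshes of fixed dimension have $\kappa=O(1)$. Any connected graph satisfies (2.1) with $\kappa$ equal to its diameter in hops, so networks of logarithmic hop diameter have $\kappa=O(\log m)$. Homogeneity is used only in Theorem 3.

## III. A model for task allocation on a network

### A. Application workflows

A *workflow* is a partially ordered set $(J,\preceq)$ of $n\ge2$ jobs, for instance the reachability order of a directed acyclic graph. We write

$$[a,b]=\{u\in J: a\preceq u\preceq b\}.$$

**Throughout, the workflow has an entry job $j_0$ that precedes every other job.** Unlike the dummy entry job of [1], it runs on a processor and its output must travel through the network.

Job $u$ takes a positive integer time $PT(u,p)$ on processor $p$. We speak of *unit jobs* when $PT\equiv1$. The length of the input is $N$, and $\log$ is to base two.

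### B. Schedules and time metrics

A *schedule* gives each job $u$ a *position*, consisting of a processor $x(u)$ and an integer start time $S(u)\ge0$. The job finishes at $F(u)=S(u)+PT(u,x(u))$. It occupies the *slots* $(x(u),t)$ for the integers $S(u)\le t<F(u)$. No slot may be occupied twice, and

$$S(v)\ge F(u)+d(x(u),x(v))\qquad\text{whenever } u\prec v. \tag{3.1}$$

By the triangle inequality, it suffices to check (3.1) on arcs that generate the order. The *makespan* is $\max_uF(u)$, and its minimum is $MK^*$.

Our algorithms first produce a *$B$-schedule*. This satisfies (3.1) but may put up to $B$ jobs in a slot. The overload is removed by the method of Shmoys, Stein and Wein [14]. Appendix A checks that the method respects delays.

**Lemma 1.** *A $B$-schedule of makespan $\ell$ can be converted into a schedule of makespan $O(B\ell\log 2\ell)$, in time polynomial in $N$, $B$ and $\ell$. For unit jobs the new makespan is at most $B\ell$.*

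### C. Random ranks and order statistics

The basic structural fact is that every partial order splits into few layers whose independent pieces lie inside intervals. Once the two ends of such a piece have been positioned, (3.1) confines the whole piece in both space and time. The proof uses the minimum-rank labels that Cohen [15] introduced to estimate the sizes of reachability sets. Put

$$\Lambda=\lceil 24(1+\log n)\ln(8n)\rceil=O(\log^2n).$$

**Lemma 2.** *For every $Q\subseteq J$ one can find, in expected polynomial time, a partition of $Q$ into blocks and a function $\lambda:Q\to\{0,\dots,\Lambda-1\}$, constant on blocks, such that:*

*(a) if $u\prec v$ lie in different blocks, then $\lambda(u)<\lambda(v)$;*

*(b) every block is contained in an interval $[a,b]$ with $a,b\in Q$.*

*Proof.* Give the elements of $Q$ independent uniform ranks in $[0,1]$. The algorithm uses only their relative order. Let $a(u)$ be the element of least rank in $\{z\in Q:z\preceq u\}$, and $b(u)$ the element of least rank in $U(u)=\{z\in Q:z\succeq u\}$. Call $(a(u),b(u))$ the *label* of $u$.

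Let $\lambda(v)$ be the largest number of changes of label along a chain of $Q$ ending at $v$. This is a longest-path computation. The blocks are the classes of jobs with equal label and equal $\lambda$. Properties (a) and (b) are immediate, and it remains to bound $\lambda$.

Put $\gamma=\ln(8n)$. For each $u$ consider two events:

1. The rank of $b(u)$ is at most $\gamma/|U(u)|$.
2. At most $12\gamma$ elements of $U(u)$ have rank at most $2\gamma/|U(u)|$.

The first fails with probability at most $e^{-\gamma}$. The count $X$ in the second is binomial with mean at most $2\gamma$. That event therefore fails with probability at most $E[2^X]2^{-12\gamma}\le e^{2\gamma}2^{-12\gamma}\le e^{-\gamma}$. With probability at least $1-4ne^{-\gamma}=1/2$, both events and their counterparts for $a(u)$ hold for every $u$. Assume that they do.

Split any chain into at most $1+\log n$ consecutive segments according to $\lfloor\log|U(u)|\rfloor$. Let $u_1$ be the first element of a segment and $u$ any element of it. Then $b(u)\in U(u_1)$, and its rank is at most $\gamma/|U(u)|\le2\gamma/|U(u_1)|$. Hence $b$ takes at most $12\gamma$ values on the segment.

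The rank of $b(u)$ never decreases along the chain, so a value that has been left never returns. Thus $b$ changes fewer than $12\gamma(1+\log n)$ times. The same holds for $a$, and so $\lambda<\Lambda$. We draw new ranks until this inequality holds. ∎

We shall spread the load by random delays, following Leighton, Maggs and Rao [16]. Our delays are nested, so we need a bound for dependent choices.

A *cascade* is a random tree of calls. Each call makes random choices. These, together with the choices of its ancestors, determine its children, which then run independently. Each leaf positions one job, as a function of the choices on its path from the root. For a fixed slot, let $Z_\nu$ count the jobs positioned in the subtree of call $\nu$ that occupy the slot.

**Lemma 3.** *Consider a cascade with at most $K$ generations whose jobs always have total processing time at most $W$. Let $M\ge1$. Suppose that for every slot, every call $\nu$ and every outcome,*

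$$E[Z_\nu\mid\text{choices of $\nu$ and its ancestors}]\le M.$$

*Then, with probability at least $1/2$, no slot holds more than $\lceil4KM\ln(1+W)\rceil$ jobs.*

The proof is in Appendix A.

### D. A weighted critical path and its limit cases

For a nondecreasing function $V\ge1$, define

$$\psi_V(y)=\min\{r\in\mathbb Z_{\ge1}: rV(r)\ge y\}.$$

This is the time needed for $y$ unit jobs if $V(r)$ processors can be recruited within time $r$. For $u\prec v$ let $I(u,v)=|[u,v]|-1$. Define

$$CP[V]=\psi_V(n)+\max_{v_0\prec v_1\prec\dots\prec v_k}\ \sum_{i=1}^k\psi_V\big(I(v_{i-1},v_i)\big), \tag{3.2}$$

where the maximum is over chains of any length. It is computable in polynomial time as a longest path. Table I lists some limit cases. In the first, (3.2) is within a constant factor of Graham's bound, namely $n/m$ plus the length of the longest chain.

| Network | $\psi_V(y)$ for $V=mf_d$, up to constants |
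|---|---|
| No latency | $\lceil y/m\rceil$ |
| Complete graph with latency $c\ge1$ | $\min\{y,\ c+y/m\}$ |
| Cubic mesh or torus of fixed dimension $\delta$, unit links | $y^{1/(\delta+1)}+y/m$ |

*Table I. The weight of an interval containing $y$ jobs.*

## IV. Main results

### A. Allocation on an arbitrary infrastructure

**Theorem 1.** *There is an absolute constant $C$ with the following property. Given an integer $k\ge1$, any network, and a single-entry workflow with arbitrary processing times, a randomised algorithm finds in expected time $N^{O(k)}$ a schedule of makespan at most*

$$n^{1/k}(C\log n)^{2k+2}\,MK^*.$$

A constant $k>1/\varepsilon$ gives the ratio $O(n^\varepsilon)$ in polynomial time. Taking $k$ of order $\sqrt{\log n/\log\log n}$ gives the ratio $2^{O(\sqrt{\log n\log\log n})}$ in quasi-polynomial time.

We round a linear programme of Sherali–Adams type [17]. Recursive conditioning of such programmes was used for scheduling by Levey and Rothvoss [18], and grouping jobs by their fractional times appears in [7, 8]. The new step is to condition on the ends of the intervals from Lemma 2. It requires no decomposition of the network.

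*Proof.* **Step 1: rescaling.** Try every power of two $T_0$ up to twice the time that one fixed processor needs for all jobs, and keep the best schedule found. Consider the value with $MK^*\le T_0<2MK^*$. Multiply all processing times and distances by $n/T_0$ and round up. This preserves the triangle inequality.

Once the processors and the order on each processor are fixed, the least makespan is a maximum of sums, each with at most $n$ processing times and $n$ distances. Hence the new optimum is at most $T=3n$. Conversely, a new schedule of makespan $y$ gives an original one of makespan at most $yT_0/n$. Up to the value of $C$, it therefore suffices to reach makespan $n^{1+1/k}(C\log n)^{2k+2}$ in the new instance.

**Step 2: local laws.** A *local law of order $q$* assigns to each $A\subseteq J$ with $|A|\le q$ a probability distribution $\mu_A$ on the schedules of $A$ of makespan at most $T$. Here $A$ carries the induced order. The distributions must be consistent under restriction. In addition, for $|A|<q$, every schedule $\sigma$ of $A$ and every slot $(p,t)$, we require

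$$\sum_{u\in J}\mu_{A\cup\{u\}}[\sigma\text{ occurs and }u\text{ occupies }(p,t)]\le\mu_A[\sigma]. \tag{4.1}$$

These conditions form a linear programme of size $N^{O(q)}$. The point mass at an optimal schedule satisfies them. Conditioning on positions of $j$ jobs that have positive probability gives a local law of order $q-j$: to verify (4.1), add those jobs to $A$. We omit the subscript $A$ from now on.

**Step 3: the recursion.** Put $\rho=\lceil T^{1/k}\rceil$ and $r_i=2\rho^i$. A *call of level $i$* receives a set $Q\subseteq J$, a local law $\mu$ of order $2i$, an integer $t_*$ and a processor $p_*$. For every $u\in Q$, with $\mu$-probability one, they satisfy

$$t_*\le S(u)<F(u)\le t_*+r_i,\qquad d(p_*,x(u))\le r_i. \tag{4.2}$$

To start, compute a local law of order $2k+1$ and condition on any position of $j_0$ with positive probability. By (3.1), condition (4.2) holds at level $k$ with $Q=J$, $t_*=0$ and $p_*=x(j_0)$.

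A call of level $i$ divides $[t_*,t_*+r_i)$ into $2\rho$ half-open *slabs* of width $\rho^{i-1}$, numbered from zero. It assigns $u$ to the slab containing $E_\mu S(u)$. The job is *short* if $E_\mu F(u)$ lies in the same slab, and *long* otherwise. At level one the slabs have width one, so every job is long.

Apply Lemma 2 to the short jobs of each slab. The *pieces* of the call are the resulting blocks and the individual long jobs. They are treated independently, as follows.

- A long job $u$ draws its processor from the distribution of $x(u)$ under $\mu$. By (4.2), its processing time is at most $r_i$.
- A block lies in an interval $[a,b]$ whose ends are short jobs of one slab. Thus the positive variable $F(b)-S(a)$ has mean less than $\rho^{i-1}$. By Markov's inequality, the event $F(b)-S(a)\le r_{i-1}$ has probability at least $1/2$. Draw the positions of $a$ and $b$ conditionally on this event, and condition $\mu$ on those positions. Make a call of level $i-1$ on the block with this law, $t_*=S(a)$ and $p_*=x(a)$. Condition (4.2) follows from (3.1) applied to $a\preceq u\preceq b$.

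The sampled start times serve only for conditioning. The output times are set as follows. Let

$$\ell_0=0,\qquad \ell_i=2\rho(\Lambda+1)(\ell_{i-1}+4r_i).$$

The call divides a period of length $\ell_i$ into $2\rho(\Lambda+1)$ consecutive *frames* of length $\ell_{i-1}+4r_i$. A block of slab $j$ and layer $\lambda$ goes to frame $(\Lambda+1)j+\lambda$. A long job of slab $j$ goes to frame $(\Lambda+1)j+\Lambda$. Each piece starts after an independent delay, uniform on $\{0,\dots,r_i-1\}$, from the beginning of its frame.

**Step 4: precedence and length.** If $u\prec v$, then $E_\mu S(v)\ge E_\mu F(u)$. So the slab of $v$ is no earlier than that of $u$, and it is strictly later if $u$ is long. Together with Lemma 2(a), this puts $v$ in a later frame whenever $u$ and $v$ belong to different pieces.

Conditioning only shrinks supports. All processors used by the call are therefore within $r_i$ of $p_*$, and within $2r_i$ of one another. A piece lasts at most $\max(\ell_{i-1},r_i)$, so the last $2r_i$ time units of every frame are empty. This proves (3.1) between pieces. Within a piece it holds by induction.

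With $G=2(\Lambda+1)$, the recurrence reads $\ell_i/r_i=G(\ell_{i-1}/r_{i-1}+4\rho)$. Since $\rho^k\le2^kT$, we get

$$\ell_k\le8\rho G^kr_k\le16\rho(2G)^kT. \tag{4.3}$$

**Step 5: congestion.** Fix the input and the pieces of a call of level $i$. The probability that it eventually puts $u$ on $p$ is at most $2^{i-1}\mu[x(u)=p]$. This is clear for a long job. For a job in a block, the average of the laws passed to the child is $\mu$ conditioned on an event of probability at least $1/2$, and the claim follows by induction.

The delay of the piece containing $u$ is independent of all other choices that affect $u$. Given that $u$ is put on $p$, it therefore occupies a fixed slot $(p,t)$ with probability at most $PT(u,p)/r_i$. Summing (4.1), with $A=\emptyset$, over the times in the window (4.2) gives

$$\sum_{u\in Q}PT(u,p)\,\mu[x(u)=p]\le r_i.$$

Hence the expected number of jobs of $Q$ in any slot is at most $2^k$.

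The procedure is a cascade. The choices of a block are its delay, the positions of its ends, and its own division into pieces. The long jobs are the leaves. Lemma 3 applies with $K=k+1$, $M=2^k$ and $W=nT$. With probability at least $1/2$ we obtain a $B$-schedule with $B=O(k2^k\log n)$, and we repeat until this happens.

Finally apply Lemma 1. We have $\rho\le6n^{1/k}$, $G=O(\log^2n)$ and $\log 2\ell_k=O(k\log n)$. By (4.3), the resulting makespan is at most $n^{1+1/k}(C\log n)^{2k+2}$. ∎

### B. Effect of a heterogeneous topology

The algorithm loses a factor at each of its levels. We now show that losses at different distance scales really do multiply.

**Theorem 2.** *There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log N)^{O(1)}})$, no randomised quasi-polynomial algorithm approximates $MK^*$ within a factor $2^{c\sqrt{\log n}}$. This holds for unit jobs, a single entry job and a single exit job, with the processors at the leaves of a tree whose links have unit latency.*

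We need small workflows that distinguish different regions of the network, although all processors are identical. The next lemma, proved in Appendix B, supplies them. Geometrically separated groups of machines were used for a similar purpose in [11, 19], for machines of different speeds.

**Lemma 4.** *Let $L\ge1$, $h=4^L$ and $t_0=h^{6L+4}$. For every word $\omega\in\{1,2,3\}^L$ one can construct, in time $2^{O(L^2)}$, a workflow of unit jobs with a first and a last job, called the test of kind $\omega$, and two networks, called the fast and slow sites of kind $\omega$. The sites are ultrametric, with even distances and diameter at most $t_0/h$. Moreover:*

*(a) The test can be run in time $7t_0/h$ on its fast site and in time $7t_0$ on its slow site.*

*(b) Consider a union of sites at mutual distance $t_0/h$, each of which is a single processor, a slow site of kind $\omega$, or a fast site of another kind. If the test of kind $\omega$ runs in this union, its last job starts at least $t_0$ after its first.*

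*Proof of Theorem 2.* We reduce from 3-colourability. Let $H$ be a graph with $\nu\ge2$ vertices. Put $L=\lceil\log\nu\rceil$, take $h$ and $t_0$ from Lemma 4, and let

$$t_i=(2h)^it_0.$$

**The workflow.** For each word $\omega$ of length $L-i$ over $\{1,2,3\}$ we define a workflow $W_\omega$ of *level* $i$. At level zero it is the test of kind $\omega$.

For $i\ge1$, create an entry job and an exit job. For each vertex $y$ of $H$ and each $\alpha\in\mathbb Z_{\ge0}^3$ with $|\alpha|=\alpha_1+\alpha_2+\alpha_3\le h$, create jobs $f(y,\alpha)$ and $g(y,\alpha)$. Call all these jobs *connectors*. Writing $e_1,e_2,e_3$ for the unit vectors, join them as follows.

1. The entry precedes every $f(y,0)$, and every $g(y,0)$ precedes the exit.
2. For $|\alpha|<h$ and each colour $j\in\{1,2,3\}$, insert a fresh copy of $W_{\omega j}$ in series from $f(y,\alpha)$ to $f(y,\alpha+e_j)$. Insert another from $g(y,\alpha+e_j)$ to $g(y,\alpha)$.
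3. Consider each ordered pair $(y,y')$ of equal or adjacent vertices. A pair of colours $(j,j')$ is *legal* if $j=j'$ in the first case, and $j\ne j'$ in the second. For $|\alpha|=|\beta|=h$, add the arc $f(y,\alpha)\to g(y',\beta)$ unless some legal pair has both $\alpha_j>h/2$ and $\beta_{j'}>h/2$.

Thus a path counts the colours it meets in each half. It can cross between the halves unless it has seen two majority colours that form a legal pair.

Taking $y'=y$ in rule 3 shows that every $f(y,\alpha)$ with $|\alpha|=h$ has an outgoing arc, and every $g(y,\beta)$ with $|\beta|=h$ has an incoming arc. So all jobs lie between the entry and the exit. The final workflow is $W_\emptyset$, of level $L$. Its *units* are its tests and its connectors of all levels.

**The network.** There is one *district* for each word of length $L$. Every district contains a private site for every unit. For a connector this is a single processor. For a test of kind $\omega$ it is a slow site of that kind in district $\omega$, and a fast site of that kind in every other district.

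Different sites of one district are at distance $t_0/h$. Two districts whose longest common prefix has length $L-i$, with $i\ge1$, are at distance $t_{i-1}$. The *zone* $Z_\omega$ is the union of the districts with prefix $\omega$.

This is an ultrametric with even distances. It is therefore the leaf metric of a tree with unit links, in which two leaves at distance $r$ have their lowest common ancestor at height $r/2$.

**If $H$ is not 3-colourable, then $MK^*\ge t_L$.** We prove by induction on $i$ that if a copy of $W_\omega$ of level $i$ runs entirely in $Z_\omega$, then its exit starts at least $t_i$ after its entry. Lemma 4(b) is the case $i=0$.

Let $i\ge1$ and $|\alpha|<h$. The job $f(y,\alpha)$ runs in $Z_{\omega j}$ for some colour $j$. Consider the copy of $W_{\omega j}$ that leaves it. If this copy stays in $Z_{\omega j}$, it takes time at least $t_{i-1}$ by induction. Otherwise one of its jobs runs at distance $t_{i-1}$ from $f(y,\alpha)$. In both cases

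$$S(f(y,\alpha+e_j))-S(f(y,\alpha))\ge t_{i-1}.$$

Take $h$ such steps from $f(y,0)$. They lead to a job $f(y,\alpha^y)$, with $|\alpha^y|=h$, that starts at least $ht_{i-1}$ after the entry. The same argument run backwards from $g(y,0)$ gives a job $g(y,\beta^y)$, with $|\beta^y|=h$, that starts at least $ht_{i-1}$ before the exit.

Suppose there were no arc $f(y,\alpha^y)\to g(y',\beta^{y'})$. Rule 3 with $y=y'$ would show that $\alpha^y$ and $\beta^y$ have a common strict majority colour $\chi(y)$. Rule 3 for adjacent vertices would show that $\chi$ is a proper colouring. Hence such an arc exists, and the exit starts at least $2ht_{i-1}=t_i$ after the entry.

**If $H$ has a proper colouring $\chi$, then $MK^*\le37(3/4)^Lt_L$.** We assign each unit to a district and run it on its private site as soon as its inputs arrive. Units never compete for a processor. So the makespan is at most the largest sum of durations and delays along a path of units.

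Let $\bar\omega$ be the word $\omega$ padded with ones to length $L$. Define the *standard placement* of $W_\omega$ recursively. At level zero, put the test in district $\omega$. At a higher level, put the entry and the exit in district $\bar\omega$, and for each vertex $y$ do the following.

- Put all jobs $f(y,\cdot)$ and $g(y,\cdot)$ in district $\overline{\omega\chi(y)}$.
- Put the attached copies of $W_{\omega j}$ with $j\ne\chi(y)$ entirely in that district. Their tests have kinds beginning with $\omega j$, so they all run on fast sites.
- Give the attached copies of $W_{\omega\chi(y)}$ their standard placement. Their entries and exits then lie in that same district.

Use the standard placement of $W_\emptyset$. Charge each unit on a path $8t_0/h$. This pays for a connector or a fast test, and for a following transfer within a district. The number $M_i$ of units on a path at level $i$ satisfies $M_0=1$ and $M_i\le2hM_{i-1}+2h+4$. Since $h\ge3$, we have $M_i+2\le2h(M_{i-1}+2)$, so $M_L\le3(2h)^L$. The charges total at most $24t_L/h$.

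Let $E_i$ be the largest remaining cost of a path in a standard placement of level $i$. It comes from slow tests and from transfers between districts, and $E_0\le7t_0$.

Consider a path that uses the arc $f(y,\alpha)\to g(y',\beta)$. It crosses $\alpha_{\chi(y)}+\beta_{\chi(y')}$ copies in standard placement. The pair $(\chi(y),\chi(y'))$ is legal, so by rule 3 this number is at most $3h/2$. Outside those copies the path changes district at most three times: after the entry, on the arc, and before the exit. Therefore

$$E_i\le\frac{3h}{2}E_{i-1}+3t_{i-1},\qquad\text{that is,}\qquad\frac{E_i}{t_i}\le\frac34\,\frac{E_{i-1}}{t_{i-1}}+\frac3{2h}.$$

This gives $E_L/t_L\le7(3/4)^L+6/h$. Adding the charges,

$$MK^*\le\big(7(3/4)^L+30/h\big)t_L\le37(3/4)^Lt_L.$$

**Size.** Each level multiplies the number of units by $O(\nu h^3)=2^{O(L)}$. Tests, sites and distances are bounded by $2^{O(L^2)}$. The whole instance, including the tree, can thus be built in time $2^{O(L^2)}$, which is quasi-polynomial in $\nu$.

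The two cases differ by a factor of at least $(4/3)^L/37$. Since $\log n=O(L^2)$, this exceeds $2^{c\sqrt{\log n}}$ for a small constant $c$ and all large $\nu$. An algorithm as in the statement would decide 3-colourability in randomised quasi-polynomial time. ∎

### C. Effect of the workflow structure on homogeneous networks

Under its complexity assumption, Theorem 2 excludes any efficiently computable formula with polylogarithmic accuracy on all networks. Its proof uses sites with very different volume growth. When the growth is uniform, (3.2) is such a formula.

**Theorem 3.** *For every network and every single-entry workflow of unit jobs,*

$$\tfrac12\,CP[V^+]\le MK^*\le O(\log^5n)\,CP[V^-].$$

*A schedule meeting the upper bound can be found in expected polynomial time. On a $\kappa$-homogeneous network this schedule is within a factor $O(\kappa\log^5n)$ of optimal, and*

$$\frac1{2\kappa}\,CP[mf_d]\le MK^*\le O(\kappa\log^5n)\,CP[mf_d]. \tag{4.4}$$

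The lower bound is a counting argument of the kind used in [5, 20]. For the upper bound we use one time function at all scales, so that their costs add.

*Proof.* **Lower bound.** Take an optimal schedule. Let $u\prec v$ and $\Delta=S(v)-S(u)$. The jobs of $[u,v]$ other than $u$ start at one of $\Delta$ times, within distance $\Delta$ of $x(u)$. Hence $I(u,v)\le\Delta V^+(\Delta)$, and $\psi_{V^+}(I(u,v))\le\Delta$. The sum along any chain is at most $MK^*$. Similarly, all jobs run within distance $MK^*$ of $x(j_0)$, so $\psi_{V^+}(n)\le MK^*$.

**Dividing the workflow.** Write $V=V^-$. Let $\tau(v)$ be the largest sum in (3.2) over chains ending at $v$, the empty sum being zero. Then

$$\tau(v)-\tau(u)\ge\psi_V(I(u,v))\ge1\qquad(u\prec v). \tag{4.5}$$

Let $R$ be the least power of two with $R\ge CP[V]$. Then $\tau<R$ and $n\le RV(R)$. Also $R\le4n$, because $\psi_V(y)\le y$ and the numbers $I$ along a chain sum to at most $n$.

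For each scale $s=1,2,4,\dots,R/2$, apply Lemma 2 to every slab $\{v:js\le\tau(v)<(j+1)s\}$. Call the resulting blocks *$s$-blocks*, and put $\lambda_s=\Lambda j+\lambda$ on slab $j$. Then $0\le\lambda_s<\Lambda R/s$. If $u\prec v$, we have $\lambda_s(u)\le\lambda_s(v)$, strictly when their $s$-blocks differ. By Lemma 2(b) and (4.5), an $s$-block has at most $1+sV(s)$ jobs, and a $1$-block is a single job.

Let $J$ be the only *$R$-cell*. The *$s$-cells* are the nonempty intersections of an $s$-block with a $2s$-cell, which is called the parent. Every $s$-cell has at most $2sV(s)$ jobs.

**Dividing the network.** For $s=2,4,\dots,R$, choose a maximal set of centres at mutual distance greater than $2s$, and assign each processor to a nearest centre. Call this partition $\Pi_s$. Each part contains the ball of radius $s$ about its centre and lies within distance $2s$ of it. So each part has at least $V(s)$ processors and diameter at most $4s$.

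**The allocation.** Give the $R$-cell an arbitrary processor as its *anchor*. Every other $s$-cell draws its anchor uniformly from the part of $\Pi_{2s}$ that contains its parent's anchor. It also draws an independent delay, uniform on $\{0,\dots,2s-1\}$. Let $\delta_s(v)$ be the delay of the $s$-cell containing $v$. Run $v$ on the anchor of its $1$-cell at time

$$S(v)=\sum_{s=1,2,4,\dots,R/2}\big(36s\,\lambda_s(v)+\delta_s(v)\big).$$

The makespan is $O(\Lambda R\log R)=O(R\log^3n)$.

To check (3.1), let $u\prec v$ and let $s$ be the largest scale at which their cells differ. They share a $2s$-cell, so their $s$-blocks differ. Their delays agree above scale $s$. Summing over powers of two,

$$S(v)-S(u)\ge36s-\sum_{s'\le s}(2s'-1)\ge32s+1.$$

Both processors lie within $\sum_{s'\le s}8s'<16s$ of the anchor of the common $2s$-cell. Their distance is thus less than $32s$, as required.

**Congestion.** Fix the choices of an $s$-cell with $s\ge2$ and of its ancestors, and let $v$ be one of its jobs. The child containing $v$ takes any given anchor with probability at most $1/V(s)$. Each later step averages the distribution over the parts of a partition, which cannot increase its maximum. Independently of the anchors, the child's delay takes $s$ equally likely values.

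Hence $v$ occupies a given slot with probability at most $1/(sV(s))$, and the cell contributes at most $2$ jobs to that slot in expectation. Lemma 3 applies with $K=1+\log R$, $M=2$ and $W=n$. After at most two attempts on average, it gives a $B$-schedule with $B=O(\log^2n)$. Lemma 1 then gives makespan $O(R\log^5n)$.

**Homogeneous networks.** By (2.1), $\kappa rV^-(\kappa r)\ge rV^+(r)$, so $\psi_{V^-}\le\kappa\psi_{V^+}$. Consequently

$$CP[V^+]\le CP[mf_d]\le CP[V^-]\le\kappa\,CP[V^+],$$

and the remaining statements follow. ∎

## V. Conclusions and remarks on scope

For single-entry workflows with metric delays, the results are as follows.

1. On every network, with arbitrary processing times, the optimal makespan can be approximated within $O(n^\varepsilon)$ in randomised polynomial time. In randomised quasi-polynomial time the ratio is $2^{O(\sqrt{\log n\log\log n})}$.
2. Unless NP has randomised quasi-polynomial algorithms, the second ratio cannot be improved to $2^{c\sqrt{\log n}}$. Topology alone causes this barrier, since it appears with unit jobs and identical processors.
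3. For unit jobs and bounded $\kappa$, the distance distribution determines the optimal makespan up to a factor $O(\log^5n)$, through (4.4). In particular, two vertex-transitive networks with the same size and distance distribution have the same optimal makespan on every such workflow, up to that factor.

The entry job is a real restriction. Adding a unit entry job to a workflow that lacks one increases the optimum by at most $D+1$. For such workflows the approximation ratios therefore hold relative to $MK^*+D+1$, as with the general guarantees of [8, 13]. We claim no purely multiplicative bound for them when $MK^*$ is much smaller than $D$.

As in the latency-bounded regime of [1], delays do not depend on file sizes or traffic. The workflow is known in advance and jobs are not duplicated. The bounds are asymptotic, and their constants have not been tuned for practical use.

Two questions remain open: whether the factor $\sqrt{\log\log n}$ between the exponents of Theorems 1 and 2 can be removed, and whether the ratio $2^{(\log n)^{1/2+o(1)}}$ can be reached in polynomial time.

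## Appendix A: Control of congestion

*Proof of Lemma 1.* For unit jobs, number the jobs in each slot from $0$ to at most $B-1$. Start $u$ at $BS(u)$ plus its number. A gap of at least $1+d$ between start times becomes a gap of at least $B(1+d)-(B-1)\ge1+d$.

In general, let $2^q$ be the least power of two with $2^q\ge\ell$. An integer interval of length $w$ contains a dyadic interval $[j2^i,(j+1)2^i)$, with $i\ge0$, of length greater than $w/4$. Attach each job $u$ to such a subinterval $I_u$ of $[S(u),F(u))$. On any processor, at most $B$ jobs are attached to the same interval.

List the dyadic subintervals of $[0,2^q)$ in the preorder of their binary tree. Give each interval $I$, in turn, a frame of length $4B|I|$. In that frame every processor runs its jobs attached to $I$ one after another. The total length is $4B2^q(q+1)$.

Let $u\prec v$. Then $I_u$ lies to the left of $I_v$, with at least $d(x(u),x(v))$ unit intervals between them. Preorder lists disjoint intervals from left to right. The frames of these unit intervals thus separate the frames of $u$ and $v$, and (3.1) holds. ∎

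*Proof of Lemma 3.* Fix a slot. Put $\eta=1/(4KM)$ and $\eta_j=\eta(1+1/(2K))^j$, so that $\eta_j\le2\eta$ for $j\le K$. For a call $\nu$, let $E'$ denote expectation given the choices of its proper ancestors. We claim that if at most $j$ generations remain, counting $\nu$ itself, then

$$E'e^{\eta Z_\nu}\le1+\eta_jE'Z_\nu. \tag{A1}$$

Condition also on the choices of $\nu$, and let $Y\le M$ be the resulting mean of $Z_\nu$. The resulting mean of $e^{\eta Z_\nu}$ is at most $e^{\eta_{j-1}Y}$. For a leaf this holds because $Z_\nu=Y$. Otherwise it follows from the independence of the children, the induction hypothesis and $1+y\le e^y$.

Now $\eta_{j-1}Y\le1/(2K)$, and $e^y\le1+y+y^2$ on $[0,1]$. Hence $e^{\eta_{j-1}Y}\le1+\eta_jY$. Averaging over the choices of $\nu$ proves (A1).

Let $Z$ be the count at the root and $B=\lceil4KM\ln(1+W)\rceil$. Markov's inequality for $e^{\eta Z}-1$ gives

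$$\Pr[Z>B]\le\frac{2\eta\,EZ}{e^{\eta B}-1}\le\frac{EZ}{2W}.$$

The sum of $EZ$ over all slots is at most $W$, and a union bound finishes the proof. ∎

## Appendix B: Construction of the tests and sites

*Proof of Lemma 4.* Put $q_j=h^{2j}$ and $\theta=h^{6L+2}$, so that $t_0=h^2\theta$. To each word $\omega$ associate the set

$$A_\omega=\{3(i-1)+\omega_i:1\le i\le L\}\subseteq\{1,\dots,3L\}.$$

These sets are distinct and of equal size, so none contains another.

**Tests.** A *$j$-round* is a fork job, followed by $q_j^2$ independent jobs, followed by a join job. A *$j$-strand* consists of $\theta/q_j$ such rounds in series. A *stage* is a fork job, followed in parallel by one $j$-strand for each $j\in A_\omega$, followed by a join job. The test of kind $\omega$ consists of $h$ stages in series.

**Sites.** Let $\sigma=1$ for the fast site and $\sigma=h$ for the slow site. For each $j\in A_\omega$ the site has a *$j$-clique* of $q_j$ processors at mutual distance $\sigma q_j$. Different cliques are at distance $\sigma\theta$. This is an ultrametric with even distances and diameter at most $h\theta=t_0/h$. All sizes are $h^{O(L)}=2^{O(L^2)}$.

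**Part (a).** Run each $j$-strand on the $j$-clique, with its forks and joins on one processor and the other jobs divided equally. A round takes at most $2+2\sigma q_j+q_j\le4\sigma q_j$, so a strand takes at most $4\sigma\theta$. Keep the forks and joins of the stages on one processor. A stage then takes at most $2+2\sigma\theta+4\sigma\theta\le7\sigma\theta$. The test takes at most $7\sigma h\theta=7\sigma t_0/h$.

**Part (b).** It suffices to show that the join of each stage starts at least $h\theta$ after its fork. This is immediate if some job of the stage runs outside the site of the fork. So suppose that the whole stage runs in one site.

If this is a fast site of kind $\omega'\ne\omega$, choose $j\in A_\omega\setminus A_{\omega'}$. Otherwise choose any $j\in A_\omega$. We claim that at most $q_j/h^2$ processors of the site lie at distance less than $hq_j$ from any given one. This is trivial for a single processor. For the other sites it follows from three facts:

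- Different cliques are at distance at least $\theta\ge hq_j$.
- A clique of index below $j$ has at most $q_j/h^2$ processors.
- In every other clique present, distinct processors are at distance at least $hq_j$.

Suppose that the join of a $j$-round started less than $hq_j$ after its fork. Its $q_j^2$ middle jobs would have at most $hq_j\cdot q_j/h^2<q_j^2$ slots available, which is impossible. Every $j$-round therefore takes at least $hq_j$, and the $j$-strand takes at least $h\theta$. ∎
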